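# Parameter Estimation with Overlapping Sources of Uncertainty on Arbitrary Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*—The bounded-data-uncertainty (BDU) estimator of Sayed and Chandrasekaran minimizes the worst-case residual of a linear model in which each source of uncertainty occupies its own group of whole columns. We solve the same problem, for real data, when any number of independent sources occupy arbitrary and possibly overlapping sets of entries, each with a spectral-norm bound. Every solution is a regularized least-squares estimate with diagonal weights and diagonal regularization, where infinite entries act as constraints. The estimate and its parameters are obtained exactly from one second-order cone program of linear size. We also give an orthogonality condition, a test for the zero solution, and sufficient conditions for uniqueness, which can fail in this generality. Finally, we consider Schatten-$p$ bounds and an $\ell_q$ residual, for fixed rational or infinite $p,q\ge1$. The problem is solvable to any accuracy in polynomial time if $q\le\min(p,2)$ or $q=\infty$. Otherwise, it is NP-hard to approximate within some constant factor.**

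***Index Terms*—Modeling errors, parameter estimation, regularization, robust estimation, second-order cone programming, structured uncertainty.**

## I. Introduction

Errors in a data matrix seldom respect a partition of its columns. In an antenna array, a poor channel estimate for one user corrupts a column of the gain matrix. A calibration fault in one subarray corrupts a group of rows, and so crosses the columns of all users. In a causal channel, the errors occupy a triangle.

Sayed and Chandrasekaran [1] extended the single-source theory of [2], [3] to sources that occupy disjoint groups of whole columns. Their main result [1, Th. 2] characterizes the min-max estimate and shows that it has a regularized form. Their cost function was later studied as the group square-root Lasso [4], and related equivalences between robustness and regularization appear in [5], [6]. Exact solutions are also known for entrywise bounds, a single norm-bounded block, and a single ellipsoid [7, Ch. 6], for row-wise bounds [8], and for a ball with certain linear constraints [9].

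Less is known for general structures. With several norm-bounded blocks, the standard semidefinite approximation is guaranteed to within a factor $\pi/2$ in the uncertainty level [7, Ch. 7]. A spectral-norm bound on a nonrectangular pattern defines a so-called spectratope, and the general bounds for such sets lose logarithmic factors [10]. For arbitrary linear structures, evaluating the worst-case residual is NP-hard [2].

This paper removes the restriction on the location of the sources in [1, Th. 2]. We give an exact solution for arbitrary overlapping patterns, and we determine for which Schatten and $\ell_q$ norms the problem remains tractable. To our knowledge, neither result was previously available. The column-wise, row-wise, and entrywise spectral-norm models are special cases.

Several ingredients are borrowed. The action of one patterned contraction on one vector is described by the interpolation theorem of Lance and Hopenwasser [11], [12]. Writing a norm as a minimum of weighted squares is a standard device [13]. Convexity that appears after the variables are raised to a power is familiar for problems with nonnegative data [14]–[16]. In particular, the special case of rectangular patterns could also be approached through the exact relaxations of [14], and a result of that kind is applied to robust least squares with separate bounds in [17].

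## II. Column-Wise Method and the Patterned Formulation

### A. The Column-Wise Criterion

Let $A$ be a real $N\times n$ matrix, let $b\in\mathbb R^N$, and write $r=r(x)=Ax-b$. We use $\|\cdot\|$ for the Euclidean and spectral norms. In [1], $A=[A_1\ \cdots\ A_K]$, and one solves

$$\min_x\max_{\|\delta A_i\|\le\eta_i}\|[A_1+\delta A_1\ \cdots\ A_K+\delta A_K]x-b\|. \tag{1}$$

All the sources can push in the direction of $r$, so the worst-case residual norm is $\|r\|+\sum_i\eta_i\|x_i\|$. If $A$ has full column rank and $b\notin\mathcal R(A)$, the solution is unique. When none of its blocks vanishes, it satisfies

$$\hat x=(A^TA+\operatorname{diag}\{\hat\alpha_iI\})^{-1}A^Tb,\qquad \hat\alpha_i=\eta_i\|r(\hat x)\|/\|\hat x_i\|. \tag{2}$$

### B. The Patterned Formulation

We index sources by $i$, rows by $j$, and columns by $k$. Source $i$ has a level $\eta_i>0$ and a *pattern* $\Omega_i$, which is any nonempty set of positions $(j,k)$. Define

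$$\mathcal U_i=\{\delta A_i\in\mathbb R^{N\times n}:\ \delta A_i\text{ vanishes outside }\Omega_i,\ \|\delta A_i\|\le\eta_i\},$$

and let $\mathcal U=\mathcal U_1+\cdots+\mathcal U_K$. Our problem is

$$\min_x J(x),\qquad J(x)\triangleq\max_{\delta A\in\mathcal U}\|(A+\delta A)x-b\|. \tag{3}$$

No rank assumption is made. The sources can no longer all push along $r$, and the argument used for (1) gives only an upper bound.

Let $R_i$ and $C_i$ be the sets of rows and columns that $\Omega_i$ meets. For a set $R$ of rows, $\Gamma_i(R)$ is the set of columns $k$ with $(j,k)\in\Omega_i$ for some $j\in R$. For a set $C$ of columns, $\Gamma_i'(C)$ is the analogous set of rows. A set used as a subscript selects entries.

Changing the sign of a row preserves each $\mathcal U_i$. Hence, with absolute values taken entrywise,

$$J(x)=\max_{\delta A\in\mathcal U}\big\|\,|r|+|\delta Ax|\,\big\|. \tag{4}$$

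### C. Form and Properties of the Solution

The following facts are established in Sections IV–VI.

1. A solution always exists. It is unique under either condition of Lemma 3.
2. Whether zero is a solution is decided by inequalities that compare parts of $A^Tb$ with parts of $b$ (Lemma 2).
3. Every solution minimizes $r^TWr+x^TDx$ for certain *diagonal* matrices $W$ and $D$. When their entries are finite and $A$ has full column rank,
$$\hat x=(A^TWA+D)^{-1}A^TWb. \tag{5}$$
4. The parameters are found from one convex program, with no search over the entries of $\hat x$ that vanish. For rectangular patterns, one scalar per source suffices, however the rectangles overlap.
5. The solutions are characterized by one orthogonality condition, which covers regular and boundary solutions alike (Theorem 2).

## III. Applications in Array Processing and Causal Filtering

Consider first an array in which the gain vector of user $k$ has an error of norm at most $\eta_k$. In addition, the rows $S_l$ belonging to subarray $l$ have a calibration error of spectral norm at most $\rho_l$. Subarrays may share antennas. Formula (15) below gives

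$$J(x)^2=\min_{\beta,\gamma\ge0}\ \sum_j\frac{r_j^2}{1-\sum_k\beta_k-\sum_{l:\,j\in S_l}\gamma_l}+\sum_k\Big(\frac{\eta_k^2}{\beta_k}+\sum_l\frac{\rho_l^2}{\gamma_l}\Big)x_k^2,$$

where all denominators are required to be nonnegative. Thus, the design chooses a weight for each antenna as well as a regularization parameter for each user.

Next, let $N=n$, and let $\delta A$ be an unknown causal, time-varying channel of gain at most $\eta$. Its pattern is the lower triangle. Section VI shows that

$$J(x)^2=\min_{0\le t_1\le\cdots\le t_N\le1}\ \sum_j\Big(\frac{r_j^2}{1-t_j}+\frac{\eta^2x_j^2}{t_j}\Big). \tag{6}$$

Causality enters only through the ordering of the parameters.

Finally, a small example shows that patterns change the nature of the solution. Take

$$A=\operatorname{col}\{1,0\},\qquad b=\operatorname{col}\{1,1\},\qquad \Omega_1=\{(1,1)\}, \tag{7}$$

so that $J(x)^2=(|x-1|+\eta|x|)^2+1$. For $\eta=3/4$, the solution is $\hat x=1$. Enlarging the pattern to the whole column gives $\hat x=0$ instead, by [1, Lemma 1]. For $\eta=1$, every $x\in[0,1]$ is a solution, although $A$ has full column rank and $b\notin\mathcal R(A)$.

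## IV. Equivalent Estimation Problem

We begin with the vectors that one source can add to the residual. An *allocation* for source $i$ is an array $\pi_{ijk}\ge0$ that vanishes for $(j,k)\notin\Omega_i$ and satisfies $\sum_j\pi_{ijk}=1$ for each $k\in C_i$. It divides the energy of $x_k$ among the rows that column $k$ can reach. Row $j$ receives

$$v_{ij}\triangleq\eta_i^2\sum_k\pi_{ijk}x_k^2. \tag{8}$$

**Lemma 1 (Reach of One Source):** For $x\in\mathbb R^n$ and $u\in\mathbb R^N$, the following are equivalent.

- a) $u=\delta A_ix$ for some $\delta A_i\in\mathcal U_i$.
- b) $\|u_R\|\le\eta_i\|x_{\Gamma_i(R)}\|$ for every set $R$ of rows.
- c) Some allocation satisfies $u_j^2\le v_{ij}$ for all $j$.

*Proof:* The equivalence of a) and b) is a finite-dimensional form of the theorem in [12]. Appendix A gives a short proof of the whole statement. □

We now introduce the design parameters. Let $\mathcal T$ be the set of arrays $t_{ij}\ge0$, with $0\le i\le K$ and $1\le j\le N$, such that $\sum_{i=0}^Kt_{ij}=1$ for each row $j$. Define

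$$G(x,t)\triangleq\sum_j\frac{r_j^2}{t_{0j}}+\sum_{i=1}^K\eta_i^2\sum_{k\in C_i}\frac{x_k^2}{\tau_{ik}},\qquad \tau_{ik}\triangleq\min_{j:\,(j,k)\in\Omega_i}t_{ij}. \tag{9}$$

Throughout, $0/0=0$ and $a^2/0=\infty$ for $a\ne0$. The function $a^2/\tau$ is convex, lower semicontinuous, and nonincreasing in $\tau$, while $\tau_{ik}$ is concave in $t$. Therefore, $G$ is *jointly* convex and lower semicontinuous.

We shall use the minimax theorem of Sion [18] in the following form. If a continuous function is convex in a variable that ranges over a convex set, and concave in a variable that ranges over a compact convex set, then $\inf\max=\max\inf$.

**Theorem 1 (Maximum Residual):** For every $x$,

$$J(x)^2=\max_\pi\sum_j\Big(|r_j|+\sum_{i=1}^K\sqrt{v_{ij}}\Big)^2=\min_{t\in\mathcal T}G(x,t), \tag{10}$$

where $\pi$ ranges over the allocations of all the sources.

*Proof:* By Lemma 1, source $i$ can produce exactly those vectors whose entries are bounded in magnitude by $\sqrt{v_{ij}}$ for some allocation. The best choice takes these magnitudes and the sign of $r_j$. This proves the first equality.

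For nonnegative $a_0,\dots,a_K$, the Cauchy–Schwarz inequality shows that $(\sum_ia_i)^2$ is the infimum of $\sum_ia_i^2/t_i$ over positive $t_i$ that sum to one. Let $\mathcal T^+$ consist of the strictly positive elements of $\mathcal T$. Applying this fact to each row gives

$$J(x)^2=\max_\pi\inf_{t\in\mathcal T^+}L(t,\pi),\qquad L(t,\pi)\triangleq\sum_j\Big(\frac{r_j^2}{t_{0j}}+\sum_{i=1}^K\frac{v_{ij}}{t_{ij}}\Big).$$

The function $L$ is convex in $t$ and affine in $\pi$, and the allocations form a compact convex set. We may therefore exchange the two operations. For fixed $t$, the best allocation sends all of column $k$ of source $i$ to an accessible row with the smallest $t_{ij}$. Thus, $\max_\pi L(t,\pi)=G(x,t)$, and $J(x)^2=\inf_{\mathcal T^+}G(x,\cdot)$.

For $t\in\mathcal T$, $t^+\in\mathcal T^+$, and $0<\epsilon<1$, we have

$$G(x,(1-\epsilon)t+\epsilon t^+)\le G(x,t)/(1-\epsilon).$$

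Hence, the infimum over $\mathcal T$ is the same. It is attained by compactness and lower semicontinuity. □

Lemma 1 also tells us when the uncertainty is large enough to make zero a solution.

**Lemma 2 (Zero Solution):** The vector $\hat x=0$ solves (3) if and only if $A^Tb=c_1+\cdots+c_K$ for some vectors $c_i$ that satisfy

$$\|(c_i)_C\|\le\eta_i\|b_{\Gamma_i'(C)}\|\quad\text{for all }i\text{ and all sets }C\text{ of columns}. \tag{11}$$

*Proof:* By Lemma 1, applied to the transposed patterns, the condition says that the compact convex set $\mathcal Q=\{(A+\delta A)^Tb:\delta A\in\mathcal U\}$ contains zero.

If $(A+\delta A)^Tb=0$, then $J(x)^2\ge\|(A+\delta A)x\|^2+\|b\|^2\ge J(0)^2$ for every $x$. If $0\notin\mathcal Q$, there exist $\xi$ and $c>0$ with $b^T(A+\delta A)\xi\ge c$ for all $\delta A\in\mathcal U$. Then $J(\epsilon\xi)^2\le\|b\|^2-2c\epsilon+O(\epsilon^2)<J(0)^2$ for small $\epsilon>0$. □

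For problem (1), condition (11) reduces to $\|A_i^Tb\|\le\eta_i\|b\|$, as in [1].

## V. Geometry of the Patterned Problem

### A. An Orthogonality Condition

In [1], a regular solution makes the residual orthogonal to a worst-case data matrix. This can fail for patterns. In (7) with $\eta=3/4$, the worst-case errors at $\hat x=1$ are $\delta=\pm3/4$. The inner product of the perturbed column and the perturbed residual is $(1+\delta)\delta\neq0$. The remedy is to rescale the nominal rows that are fitted exactly.

**Theorem 2 (Orthogonality Condition):** A vector $\hat x$ solves (3) if and only if there exist a perturbation $\delta A^o\in\mathcal U$ that attains $J(\hat x)$ and a diagonal matrix $\Theta$ such that

$$(\Theta A+\delta A^o)^T\big[(A+\delta A^o)\hat x-b\big]=0, \tag{12}$$

where $|\Theta_{jj}|\le1$ for all $j$, and $\Theta_{jj}=1$ whenever $r_j(\hat x)\ne0$.

*Proof:* See Appendix B. □

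For problem (1) with $b\notin\mathcal R(A)$, the worst-case residual is a multiple of $r(\hat x)$. We can then take $\Theta=I$, which recovers the condition of [1].

### B. Uniqueness

Example (7) shows that the assumptions of [1] no longer guarantee uniqueness. The following conditions do.

**Lemma 3 (Uniqueness):**

- a) Suppose that there is a set $R$ of rows such that, for each source $i$, the set $\Gamma_i(\{j\})$ is the same for all $j\in R$. If the rows $R$ of $[A\ \ b]$ have rank $n+1$, then $J$ is strictly convex.
- b) For $N\ge n$ and any fixed patterns and levels, the solution is unique for Lebesgue-almost every $(A,b)$.

*Proof:* See Appendix C. □

Taking all rows in part a) gives the uniqueness statement of [1].

### C. Statement of the Solution

**Theorem 3 (Solution for Arbitrary Patterns):** Consider any real $A$ and $b$, any nonempty patterns $\Omega_i$, and any levels $\eta_i>0$.

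**I)** Problem (3) has a solution. A vector $\hat x$ is a solution if and only if $(\hat x,\hat t)$ minimizes the convex function $G$ over $\mathbb R^n\times\mathcal T$ for some $\hat t$. This minimization is the second-order cone program (14), which has $O(N+n+\sum_i|\Omega_i|)$ variables and constraints.

**II)** For any such pair, $\hat x$ minimizes $r^TWr+x^TDx$, where $W$ and $D$ are diagonal with

$$W_{jj}=\frac1{\hat t_{0j}},\qquad D_{kk}=\sum_{i:\,k\in C_i}\frac{\eta_i^2}{\hat\tau_{ik}}. \tag{13}$$

An infinite entry stands for the constraint $r_j=0$ or $x_k=0$. If $A$ has full column rank, $\hat x$ is the only minimizer of this quadratic problem, and it is given by (5) when all entries are finite.

**III)** The solutions are exactly the vectors that satisfy Theorem 2. Zero is a solution exactly under the condition of Lemma 2. The solution is unique in both cases of Lemma 3.

*Proof:* The continuous function $J$ depends on $x$ only through $Ax$ and the entries $x_k$ with $k\in\bigcup_iC_i$. By (4), $J(x)\ge\|Ax-b\|$ and $J(x)\ge\eta_i|x_k|$ for $k\in C_i$. Thus, $J$ is coercive in these quantities and attains its minimum. The rest of I) follows from Theorem 1 and the construction in Section VI.

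For II), the quadratic problem is the minimization of $G(\cdot,\hat t)$. Its feasible set is affine. Since $W_{jj}\ge1$, its quadratic part is at least $\|A\xi\|^2$ along any feasible direction $\xi$. It is therefore strictly convex when $A$ has full column rank, and (5) solves its normal equations. Part III) restates the preceding results. □

## VI. Determining the Regularization Parameters

The minimization of $G$ can be written as

$$\begin{aligned}
\min\ \ &\sum_j\mu_j+\sum_i\eta_i^2\sum_{k\in C_i}\nu_{ik}\\
\text{subject to}\ \ &r_j(x)^2\le\mu_jt_{0j}\quad(1\le j\le N),\\
&x_k^2\le\nu_{ik}\tau_{ik}\quad(k\in C_i),\\
&0\le\tau_{ik}\le t_{ij}\quad((j,k)\in\Omega_i),\\
&t\in\mathcal T,\quad \mu\ge0,\quad\nu\ge0.
\end{aligned} \tag{14}$$

Indeed, for fixed $(x,t)$, minimizing over the other variables gives $G(x,t)$. Each quadratic constraint defines a three-dimensional rotated second-order cone. If $j\notin R_i$, the value of $t_{ij}$ can be transferred to $t_{0j}$ without increasing $G$. These variables can therefore be omitted, which gives the count in Theorem 3.

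Further parameters can often be removed. Suppose that every pattern is a rectangle, $\Omega_i=R_i\times C_i$. Then $\tau_{ik}$ equals $\beta_i\triangleq\min_{j\in R_i}t_{ij}$ for all $k\in C_i$. Lowering $t_{ij}$ to $\beta_i$ on $R_i$, and transferring the excess to $t_{0j}$, does not increase $G$. Hence,

$$J(x)^2=\min_{\beta\ge0}\ \sum_j\frac{r_j^2}{1-\sum_{i:\,j\in R_i}\beta_i}+\sum_i\frac{\eta_i^2\|x_{C_i}\|^2}{\beta_i}, \tag{15}$$

subject to nonnegative denominators. For problem (1), the minimum is at $\beta_i=\eta_i\|x_i\|/J(x)$. Then $W=(J/\|r\|)I$, and (5) becomes (2).

For the lower triangle, $\tau_{1k}=\min_{j\ge k}t_{1j}$ is nondecreasing in $k$. Replacing $t_{1j}$ by $\tau_{1j}$ leaves $\tau$ unchanged and does not decrease $t_{0j}$. This proves (6).

Errors in $b$ can be included in Theorem 1 and (14). Append $b$ to $A$ as a last column, let the patterns extend to it, and fix $x_{n+1}=-1$.

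## VII. Other Norms and Joint Bounds

We now ask how much depends on the choice of norms. Let $\|\cdot\|_{(p)}$ be the Schatten norm, that is, the $\ell_p$ norm of the singular values.

We also allow a more general model. Let $Z=(z_1,\dots,z_N)$ contain one vector of unknown errors for each row. Given matrices $B_{lj}$, let $\mathcal L_l(Z)$ be the matrix whose $j$th row is $(B_{lj}z_j)^T$, for $0\le l\le m$. Assume that $Z\mapsto(\mathcal L_1(Z),\dots,\mathcal L_m(Z))$ is injective, and consider

$$\min_xJ_q(x),\qquad J_q(x)\triangleq\max_{\substack{\|\mathcal L_l(Z)\|_{(p)}\le1\\1\le l\le m}}\|(A+\mathcal L_0(Z))x-b\|_q. \tag{16}$$

To obtain the patterned model, let $z_j$ list the free entries in row $j$ of all the sources, and take $\mathcal L_0=\sum_i\delta A_i$ and $\mathcal L_i=\delta A_i/\eta_i$. Model (16) also permits joint bounds on overlapping submatrices of the total error, and linear relations among the errors within a row.

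**Theorem 4 (Tractable Norms):** Fix $p,q\in[1,\infty]$, each rational or infinite, and let the data be rational.

**I)** If $q\le\min(p,2)$ or $q=\infty$, then the optimal value of (16), and a vector $x$ that attains it, can be computed to additive accuracy $\epsilon$ in the cost. The running time is polynomial in the input length and $\log(1/\epsilon)$.

**II)** Otherwise, there is a constant $c(p,q)>0$ such that approximating the optimal value within a factor $1+c(p,q)$ is NP-hard. This holds already for the patterned model with all $\eta_i=1$, and with $n$ and all $|\Omega_i|$ bounded by an absolute constant.

*Proof:* See Appendices D and E. □

For the Euclidean residual, the problem is therefore tractable when $p\ge2$ and NP-hard when $p<2$. For spectral-norm bounds, it is tractable when $q\le2$ or $q=\infty$ and NP-hard when $2<q<\infty$.

## VIII. Concluding Remarks

The regularized form of the BDU estimate does not depend on a column partition. It persists for arbitrary overlapping patterns once the rows are allowed their own weights. The arguments rely on the freedom to change the sign of each row of the error separately. They therefore do not cover structures that tie different rows together, such as Toeplitz errors. The algorithm in Theorem 4 uses the ellipsoid method, and explicit programs like (14) for the other tractable norms would be useful. The statistical behavior of the estimates also remains to be studied.

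## Appendix A: Proof of Lemma 1

If a) holds, then $u_R$ is the product of a submatrix of $\delta A_i$ and $x_{\Gamma_i(R)}$. This gives b).

Assume b). Give column $k$ a supply $\eta_i^2x_k^2$, give row $j$ a demand $u_j^2$, and allow shipments along $\Omega_i$. The supply-demand theorem [19] states that all demands can be met if no set of rows demands more than the total supply of its neighbors. This is condition b). Send any unused supply of a column $k\in C_i$ to one of its neighbors. Dividing the shipments by the supplies gives an allocation that satisfies c). Columns with zero supply can be allocated arbitrarily.

Assume c). Let row $j$ of $\delta A_i$ be zero if $v_{ij}=0$, and otherwise set

$$[\delta A_i]_{jk}=\eta_i^2u_j\pi_{ijk}x_k/v_{ij}.$$

This matrix vanishes outside $\Omega_i$, and $\delta A_ix=u$ by (8). For any $\xi$ and any row with $v_{ij}>0$, the Cauchy–Schwarz inequality gives

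$$(\delta A_i\xi)_j^2\le\frac{\eta_i^4u_j^2}{v_{ij}^2}\Big(\sum_k\pi_{ijk}x_k^2\Big)\Big(\sum_k\pi_{ijk}\xi_k^2\Big)\le\eta_i^2\sum_k\pi_{ijk}\xi_k^2.$$

Summing over $j$ shows that $\|\delta A_i\|\le\eta_i$. □

## Appendix B: Proof of Theorem 2

Write $\hat r=r(\hat x)$. Suppose first that (12) holds. Since $\Theta\hat r=\hat r$, the worst-case residual $e=\hat r+\delta A^o\hat x$ equals $(\Theta A+\delta A^o)\hat x-\Theta b$. Thus, (12) is the normal equation of a least-squares problem with data $(\Theta A+\delta A^o,\Theta b)$. For every $x$, it follows from (4) that

$$J(\hat x)=\|e\|\le\|\Theta r(x)+\delta A^ox\|\le\big\|\,|r(x)|+|\delta A^ox|\,\big\|\le J(x).$$

Conversely, let $\hat x$ be a solution. For $w$ in the probability simplex, put $y_j=\sqrt{w_j}$ and define the continuous function

$$\Phi(x,w)=y^T|r(x)|+\max_{E\in\mathcal U}y^TEx.$$

It is convex in $x$, and $J(x)=\max_w\Phi(x,w)$ by (4) and the sign symmetry of $\mathcal U$. By Lemma 1, its second term equals $\max_\pi\sum_{i,j}\sqrt{w_jv_{ij}}$. The function being maximized is jointly concave in $(w,\pi)$. Hence, $\Phi$ is concave in $w$.

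The minimax theorem now provides $\hat w$ with $\inf_x\Phi(x,\hat w)=J(\hat x)$. Since $\Phi(\hat x,\hat w)\le J(\hat x)$, equality holds, and $\hat x$ minimizes $\Phi(\cdot,\hat w)$. Let $y$ correspond to $\hat w$. The subgradient condition reads

$$A^T\operatorname{diag}(\sigma)y+E^Ty=0. \tag{17}$$

Here, $E\in\mathcal U$ maximizes $y^TE\hat x$, all $|\sigma_j|\le1$, and $\sigma_j=\operatorname{sign}\hat r_j$ when $\hat r_j\ne0$.

Let $S$ be the diagonal matrix of signs of $\hat r$, with $+1$ at its zero entries. Set $\delta A^o=SE\in\mathcal U$ and $e=\hat r+\delta A^o\hat x$. Then

$$(Sy)^Te=\Phi(\hat x,\hat w)=J(\hat x),\qquad\|Sy\|=1,\qquad\|e\|\le J(\hat x).$$

Therefore, $e=J(\hat x)Sy$, and $\delta A^o$ attains $J(\hat x)$. The matrix $\Theta=S\operatorname{diag}(\sigma)$ has the required properties. Moreover, $(\Theta A+\delta A^o)^Te$ is $J(\hat x)$ times the left side of (17). □

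## Appendix C: Proof of Lemma 3

*a)* The set $\mathcal U$ is invariant under orthogonal transformations of the rows in $R$. We can therefore align $(\delta Ax)_R$ with $r_R$, which gives

$$J(x)=\max_{\delta A\in\mathcal U}\Big[\big(\|r_R\|+\|(\delta Ax)_R\|\big)^2+\|(r+\delta Ax)_{R^c}\|^2\Big]^{1/2}.$$

By the rank assumption, $r_R(x)$ and $r_R(x')$ are linearly independent for $x\ne x'$. Thus, $\|r_R(x)\|$ is strictly convex. The Euclidean norm on the nonnegative quadrant is convex and strictly increasing in each argument. Hence, every function under the maximum is strictly convex. The maximum is attained at each $x$, so $J$ is strictly convex as well.

*b)* Let $V(A,b)=\min_xJ(x)$, and restrict attention to matrices of full column rank, which form an open set of full measure. Every solution satisfies $\|A\hat x-b\|\le J(0)=\|b\|$, so the solutions are locally bounded. For bounded $x$, the value $J(x)$ is uniformly Lipschitz in $(A,b)$. Hence, $V$ is locally Lipschitz and, by Rademacher's theorem, differentiable almost everywhere.

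At a point of differentiability, let $g=\nabla_bV$, and let $\hat x$ be any solution. For any matrix $E$, replacing $(A,b)$ by $(A+\epsilon E,b+\epsilon E\hat x)$ leaves $J(\hat x)$ unchanged. Along this line, $V$ is therefore largest at $\epsilon=0$. Differentiating for every $E$ gives

$$\nabla_AV=-g\hat x^T.$$

Since $V$ is positively homogeneous in $b$, we have $g^Tb=V$. If $V>0$, then $g\neq0$, and the displayed identity determines $\hat x$. If $V=0$, then $A\hat x=b$, which also determines $\hat x$. □

## Appendix D: Proof of Theorem 4, Part I

A prime denotes the conjugate exponent. Fix $x$, let $\mathcal Z$ be the set of feasible $Z$ in (16), and put

$$H(y)=\max_{Z\in\mathcal Z}y^T\mathcal L_0(Z)x.$$

The set $\mathcal Z$ is compact, convex, and invariant under each sign change $z_j\to-z_j$. Therefore, $H$ is convex and even in each coordinate, and

$$J_q(x)=\max\{y^T|r|+H(y):\ y\ge0,\ \|y\|_{q'}\le1\}. \tag{18}$$

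For $q=\infty$, the maximum is attained at a coordinate vector. For $q=1$, it is attained at the vector of ones. The remaining cases rest on the following result, in which powers of vectors are taken entrywise.

**Lemma 4 (Hidden Concavity):** If $1<q\le\min(p,2)$, then $w\mapsto H(w^{1/q'})$ is concave on the nonnegative orthant.

*Proof:* The injective map $(\mathcal L_1,\dots,\mathcal L_m)$ identifies $\mathcal Z$ with the unit ball of a subspace of $m$-tuples of matrices, normed by the largest Schatten-$p$ norm. The dual norm on $m$-tuples is the sum of the Schatten-$p'$ norms. By the Hahn–Banach theorem,

$$H(y)=\min\Big\{\sum_{l=1}^m\|Y_l\|_{(p')}:\ \sum_{l=1}^mB_{lj}^TY_l^Te_j=y_jB_{0j}^Tx\ \text{ for all }j\Big\},$$

where $e_j$ is the $j$th coordinate vector. For $y>0$, substitute $Y_l=\operatorname{diag}(y)F_l$. The constraints on the $F_l$ then no longer involve $y$. Sums and minima of concave functions are concave, and $H$ is continuous. It is therefore enough to show, for every fixed matrix $F$, that

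$$w\mapsto\|\operatorname{diag}(w)^{1/q'}F\|_{(p')} \tag{19}$$

is concave. Put $h=\max(p',2)$, so that $h\le q'<\infty$, and define

$$f(v)=\operatorname{tr}\big[(F^T\operatorname{diag}(v)^{2/h}F)^{p'/2}\big],\qquad v\ge0.$$

If $p'\le2$, then $f$ is the trace of a concave function of a matrix that is linear in $v$, so $f$ is concave.

If $p'>2$, we use the theorem of Epstein [20], [21, Th. 1.1]. It states that $X\mapsto\operatorname{tr}[(F^TX^aF)^{1/a}]$ is concave on positive semidefinite matrices for $0<a\le1$. A rectangular $F$ can be replaced by $(FF^T)^{1/2}$ without changing this trace. Taking $a=2/p'$ shows that $f$ is again concave.

A nonnegative concave function on the orthant is nondecreasing in each coordinate. The function (19) equals $f(w^{h/q'})^{1/p'}$, where $h/q'\le1$ and $1/p'\le1$. It is therefore concave. □

With $y=w^{1/q'}$, Lemma 4 turns (18) into the maximization of a concave function over $\{w\ge0:\sum_jw_j\le1\}$.

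We now use the following result [22, Sec. 4.3]. Suppose that membership in a convex body can be tested to any accuracy, and that an inscribed and a circumscribed ball are known. Then a linear function can be optimized over the body to accuracy $\epsilon$ in oracle time polynomial in the input length and $\log(1/\epsilon)$. By passing to an epigraph, the same holds for minimizing a convex function with a known bound over a box or simplex, if the function can be evaluated to any accuracy.

We apply this result three times.

1. Schatten norms can be computed to any accuracy in polynomial time. The injectivity assumption gives inner and outer radii for $\mathcal Z$ with polynomially many bits. Hence, $H$ can be evaluated in polynomial time. Its Lipschitz constant also has polynomially many bits, so $w^{1/q'}$ may be rounded.
2. By (18) and Lemma 4, $J_q(x)$ can then be evaluated in polynomial time.
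3. The function $J_q$ is convex, with a Lipschitz constant of polynomially many bits. It can therefore be minimized over a box in polynomial time.

It remains to find a box that contains a minimizer. Let $P$ be the matrix obtained by stacking $A$ and all the $B_{0j}^T$. The value $J_q(x)$ depends only on $Px$. If $\mathcal Z$ contains the Euclidean ball of radius $\rho$ about zero, sign symmetry gives

$$J_q(x)\ge\|Ax-b\|_q,\qquad J_q(x)\ge\rho\|B_{0j}^Tx\|.$$

Since $J_q(0)=\|b\|_q$, a minimizer exists in the row space of $P$, with $\|Px\|$ bounded by a number of polynomially many bits. The reciprocals of the nonzero singular values of the rational matrix $P$ obey a bound of the same kind. This gives the required box. □

## Appendix E: Proof of Theorem 4, Part II

Put $s=\min(p,2)$. By assumption, $s<q<\infty$, so $1<q'<s'$.

Petrank [23] proved that there are constants $d$ and $\gamma>0$ for which the following problem is NP-hard. We are given $K$ elements and a family of triples, with each element in at most $d$ triples. We must distinguish between two cases:

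- some disjoint triples cover all the elements;
- every collection of disjoint triples leaves at least $\gamma K$ elements uncovered.

We may assume that each element lies in some triple.

*Construction.* Use one row for each triple and one source, of level one, for each element. Let $R_i$ be the set of triples containing element $i$, and let $n=d$. If $p\ge2$, take $\Omega_i=R_i\times\{1\}$. If $p<2$, let $\Omega_i$ contain one position in each row of $R_i$, in distinct columns. Write $\mathbf 1$ for the vector of ones. In both cases, $\delta A_i\mathbf 1$ ranges over the unit $\ell_s$ ball on $R_i$.

Let $A$ and $b$ vanish in these rows. Append $n$ unperturbed rows, in which $A$ equals $MI$ and $b$ equals $M\mathbf 1$, with $M>K$ to be chosen. The seminorm $\varphi(x)=\max\|\delta Ax\|_q$ satisfies $\varphi(x)\le K\|x\|_\infty$, and

$$J_q(x)^q=\varphi(x)^q+M^q\|x-\mathbf 1\|_q^q.$$

A minimizer satisfies $M\|\hat x-\mathbf 1\|_\infty\le J_q(\mathbf 1)=\varphi(\mathbf 1)$. Consequently,

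$$(1-K/M)\,\varphi(\mathbf 1)\le\min_xJ_q(x)\le\varphi(\mathbf 1). \tag{20}$$

*A formula for $\varphi(\mathbf 1)$.* Put $\kappa=(K/3)^{1/q'}$. By duality,

$$\kappa\varphi(\mathbf 1)=\max\Big\{\sum_i\|y_{R_i}\|_{s'}:\ y\ge0,\ \|y\|_{q'}^{q'}=K/3\Big\}.$$

Each triple belongs to exactly three of the sets $R_i$, so $\sum_i\|y_{R_i}\|_{q'}^{q'}=K$. Padding each $y_{R_i}$ with zeros to length $d$, we obtain

$$\sum_i\|y_{R_i}\|_{s'}=K-\sum_i\psi(y_{R_i}),\qquad\psi(v)\triangleq\frac1q+\frac{\|v\|_{q'}^{q'}}{q'}-\|v\|_{s'}. \tag{21}$$

For $v\ge0$, we have $\|v\|_{s'}\le\|v\|_{q'}\le1/q+\|v\|_{q'}^{q'}/q'$. The first inequality is strict unless $v$ has at most one nonzero entry. The second is strict unless $\|v\|_{q'}=1$. Thus, $\psi\ge0$, and its zeros are exactly the coordinate vectors.

The function $\psi$ is continuous and tends to infinity with $\|v\|$. Hence, there is a constant $c_0>0$, depending only on $p$, $q$, and $d$, such that $\psi(v)\ge c_0$ unless exactly one entry of $v$ exceeds $1/2$.

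*The gap.* If an exact cover exists, its indicator vector is feasible and gives $\kappa\varphi(\mathbf 1)=K$.

In the other case, take any feasible $y$ and select the triples with $y_j>1/2$. Call an element *bad* if it is not covered exactly once, and let $\ell$ be the number of bad elements. Delete the selected triples that contain a bad element, of which there are at most $d\ell$. The remaining triples are disjoint and leave at most $(3d+1)\ell$ elements uncovered. Hence, $\ell\ge\gamma K/(3d+1)$. By (21),

$$\kappa\varphi(\mathbf 1)\le(1-c_1)K,\qquad c_1=\frac{c_0\gamma}{3d+1}.$$

Choose $M$ to be a fixed integer multiple of $K$ with $K/M\le c_1/2$. By (20), the optimal value is at least $(1-c_1/2)K/\kappa$ in the first case and at most $(1-c_1)K/\kappa$ in the second. An approximation within a sufficiently small constant factor distinguishes the two cases. □

## References

[1] A. H. Sayed and S. Chandrasekaran, "Parameter estimation with multiple sources and levels of uncertainties," *IEEE Trans. Signal Processing*, vol. 48, 2000.

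[2] L. El Ghaoui and H. Lebret, "Robust solutions to least-squares problems with uncertain data," *SIAM J. Matrix Anal. Appl.*, vol. 18, pp. 1035–1064, 1997.

[3] S. Chandrasekaran, G. H. Golub, M. Gu, and A. H. Sayed, "Parameter estimation in the presence of bounded data uncertainties," *SIAM J. Matrix Anal. Appl.*, vol. 19, pp. 235–252, 1998.

[4] F. Bunea, J. Lederer, and Y. She, "The group square-root Lasso: Theoretical properties and fast algorithms," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[5] H. Xu, C. Caramanis, and S. Mannor, "Robust regression and Lasso," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[6] D. Bertsimas and M. S. Copenhaver, "Characterization of the equivalence of robustification and regularization in linear and matrix regression," *Eur. J. Oper. Res.*, vol. 270, 2018.

[7] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*. Princeton, NJ: Princeton Univ. Press, 2009.

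[8] A. H. Ribeiro, D. Zachariah, F. Bach, and T. B. Schön, "Regularization properties of adversarially-trained linear regression," arXiv:2310.10807, 2023.

[9] V. Jeyakumar and G. Li, "Trust-region problems with linear inequality constraints: Exact SDP relaxation, global optimality and robust optimization," *Math. Program.*, vol. 147, 2014.

[10] A. Juditsky, G. Kotsalis, and A. Nemirovski, "Tight computationally efficient approximation of matrix norms with applications," arXiv:2110.04389, 2021.

[11] E. C. Lance, "Some properties of nest algebras," *Proc. London Math. Soc.*, vol. 19, 1969.

[12] A. Hopenwasser, "The equation $Tx=y$ in a reflexive operator algebra," *Indiana Univ. Math. J.*, vol. 29, 1980.

[13] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski, "Optimization with sparsity-inducing penalties," *Found. Trends Mach. Learn.*, vol. 4, 2012.

[14] S. Kim and M. Kojima, "Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations," *Comput. Optim. Appl.*, vol. 26, 2003.

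[15] D. Steinberg, "Computation of matrix norms with applications to robust optimization," M.Sc. thesis, Technion, Haifa, Israel, 2005.

[16] M. Colombino and R. S. Smith, "A convex characterization of robust stability for positive and positively dominated linear systems," *IEEE Trans. Automat. Contr.*, vol. 61, 2016.

[17] J. Zazo and S. Zazo, "Strong duality in nonconvex quadratic problems with separable quadratic constraints," arXiv:2111.06490, 2021.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.

[19] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, pp. 1073–1082, 1957.

[20] H. Epstein, "Remarks on two theorems of E. Lieb," *Commun. Math. Phys.*, vol. 31, pp. 317–325, 1973.

[21] E. A. Carlen and E. H. Lieb, "A Minkowski type trace inequality and strong subadditivity of quantum entropy II: Convexity and concavity," *Lett. Math. Phys.*, vol. 83, 2008.

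[22] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin, Germany: Springer, 1988.

[23] E. Petrank, "The hardness of approximation: Gap location," *Comput. Complexity*, vol. 4, pp. 133–157, 1994.
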